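\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{One-Bit Spectral Compressed Sensing:\\ An Explicit Certificate and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
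\maketitle

\begin{abstract}
A mixture of a few sinusoids can be estimated from the signs of random linear measurements. Fu and Chi proved that, for a signal of length $n$ with $K$ frequencies at least $4/n$ apart, atomic norm soft thresholding applied to $m$ such measurements has error of order $\sqrt{K\log n/m}$. Their proof depends on the minimax analysis of line spectral denoising, which in turn depends on the numerical kernel estimates of super-resolution theory. In this paper, we give a short proof that needs neither. We write down a dual certificate in closed form by splitting the double zeros of the Fej\'er kernel. Adding a projection of the noise to this certificate gives a subgradient of the regularizer, and the error bound follows. The argument keeps the separation $4/n$ and holds for all $n\ge2$ with explicit constants. It also shows that $\sqrt2$ is the threshold for the constant in the regularization parameter.
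\end{abstract}

\section{Introduction}

Wideband receivers and bandwidth-limited sensor networks can often afford only a few bits per measurement. When the spectrum consists of a few lines, sparsity can make up for the information lost in quantization. The lines need not fall on any grid, so the natural regularizer is the atomic norm \cite{crpw,btr}.

Fu and Chi \cite{fuchi} studied the extreme case, in which only the quadrant of each complex Gaussian measurement is kept. They apply atomic norm soft thresholding (AST) to a linear estimate of the signal. Their main guarantee \cite[Theorem~2]{fuchi} says that on the order of $K\log n$ measurements suffice when the frequencies are $4/n$ apart. Most of the work behind this theorem is done in three earlier papers \cite{tbr,cfg,cfgnoisy}. The aim of the present paper is a proof that is short even when nothing is imported from them.

\subsection{Our Contributions}

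We prove the theorem of Fu and Chi under its original hypotheses. Beyond elementary Fourier and convex analysis, the only result we quote is Bernstein's inequality for trigonometric polynomials. There are two simplifications.

First, we give a \emph{product formula for the dual certificate}. Center a Fej\'er kernel at one frequency. For each of the other frequencies, split the nearest double zero of the kernel into two simple zeros. One goes to that frequency, and the other is placed so that the peak does not move. The squares of these modified kernels sum to at most one, so they interpolate every choice of complex signs. There is no linear system to invert, no derivative of the kernel to estimate, and no table of numerical bounds.

Second, we \emph{exhibit one subgradient instead of analyzing the estimator}. After a component of dimension $O(K)$ is removed from the noise, the rest is exactly Gaussian, and its polynomial vanishes to high order at the true frequencies. It therefore fits in the gap between the modulus of the certificate and one. The error is at most the size of the removed component plus the size of the scaled certificate. We never decompose the estimate into atoms.

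The same proof works for $\tau=\eta\sqrt{n\log n/m}$ with any constant $\eta>\sqrt2$. We also show that the conclusion is false for $\eta<\sqrt2$.

\subsection{Related Work}

The proof in \cite{fuchi} bounds the dual norm of the noise by symmetrization and then invokes Tang, Bhaskar and Recht \cite{tbr}. They control the mass of an error measure far from the true frequencies and three of its moments near each of them. This takes two interpolating polynomials of Cand\`es and Fernandez-Granda \cite{cfg,cfgnoisy}, and assumes $n>256$. The polynomials come from a $2K\times2K$ linear system, which is analyzed through numerical bounds on the squared Fej\'er kernel and its first three derivatives. The later treatments of this rate that we know of, such as \cite{bds,hs,lwt}, follow or quote \cite{tbr}. Finer kernel estimates give certificates at a smaller separation \cite{fg}.

Several of our ingredients are known. Bounding a proximal error by the distance from the noise to the scaled subdifferential is the method of Oymak and Hassibi \cite[Lemma~4.2]{oh}. Subgradients made of a fixed sign and a projected Gaussian were used for low-rank matrices in \cite{crpw}. The linear estimate, and the independence of the signs from the directions orthogonal to the signal, come from Plan, Vershynin and Yudovina \cite{pvy}. Our grid bound for the dual norm follows \cite{btr}. The squared Fej\'er kernel and the quadratic decay of the certificate are taken from \cite{cfg}. Finally, building interpolating functions by moving the zeros of the sine is classical in nonharmonic Fourier analysis \cite{young}. We are not aware of an earlier use of the peak-preserving splitting to construct a certificate.

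\subsection{Paper Organization and Notations}

Section~\ref{sec_problem} describes the model, Section~\ref{sec_ast} states the guarantees, and Section~\ref{sec_conclusion} concludes. Appendix~\ref{app_main} derives the theorem from two lemmas, which are proved in Appendices~\ref{app_cert} and~\ref{app_noise}. Appendix~\ref{app_sharp} treats $\eta<\sqrt2$ and is not needed for the theorem.

We write $j=\sqrt{-1}$, $\langle\ba,\bb\rangle=\ba^{\mathsf H}\bb$ and $\sinc t=\sin(\pi t)/(\pi t)$. The Fourier transform is $\widehat G(\nu)=\int G(t)e^{-j2\pi\nu t}dt$, and the spectrum of $G$ is the support of $\widehat G$. Distances between frequencies are taken modulo one. A set $\Lambda\subset\mathbb R$ is $1$-separated if its points are at least $1$ apart. Logarithms are natural.

\section{Problem Formulation}\label{sec_problem}

Let $n\ge2$ and $\bv(f)=[1,e^{j2\pi f},\dots,e^{j2\pi(n-1)f}]^{\mathsf T}$. The unknown signal is
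\[
\bx^\star=\sum_{k=1}^K c_k\bv(f_k),\qquad c_k\in\mathbb C\setminus\{0\},\quad f_k\in[0,1).
\]
As in \cite{fuchi}, we normalize $\|\bx^\star\|_2=1$ and assume the separation condition
\begin{equation}\label{separation}
|f_k-f_{k'}|\ge 4/n\qquad\text{for all }k\ne k'.
\end{equation}
For $i=1,\dots,m$ we observe
\[
y_i=\sign(\Re z_i)+j\sign(\Im z_i),\qquad z_i=\langle\ba_i,\bx^\star\rangle+\sigma\epsilon_i,
\]
where $\sigma\ge0$, and all $\ba_i\sim\CN(\boldsymbol 0,\bI_n)$ and $\epsilon_i\sim\CN(0,1)$ are independent. The task is to estimate $\bx^\star$ from the pairs $(\ba_i,y_i)$.

\section{Atomic Norm Soft Thresholding with One-Bit Measurements}\label{sec_ast}

\subsection{Backgrounds on Atomic Norms}

The atomic norm and its dual are
\[
\|\bx\|_{\cA}=\inf\Big\{\sum_i|b_i|:\ \bx=\sum_i b_i\bv(\varphi_i)\Big\},\qquad
\|\bq\|_{\cA}^*=\sup_f|\langle\bv(f),\bq\rangle|.
\]
Bernstein's inequality \cite[Ch.~X]{zygmund} states that $\sup|T'|\le N\sup|T|$ for every complex trigonometric polynomial $T$ of degree at most $N$. The function $e^{j\pi(n-1)f}\langle\bv(f),\bq\rangle$ is such a polynomial in the variable $\pi f$, with $N=n-1$. Hence, for every integer $p\ge1$,
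\begin{equation}\label{bernstein}
\Big|\frac{d^p}{df^p}\Big(e^{j\pi(n-1)f}\langle\bv(f),\bq\rangle\Big)\Big|\le(\pi n)^p\|\bq\|_{\cA}^*.
\end{equation}

\subsection{Performance Guarantees}

The estimator of \cite{fuchi} is
\begin{equation}\label{ast}
\hat\bx=\argmin_{\bx\in\mathbb C^n}\ \frac12\|\bx-\bs\|_2^2+\tau\|\bx\|_{\cA},
\qquad \bs=\frac1m\sum_{i=1}^m y_i\ba_i.
\end{equation}
As we check in Appendix~\ref{app_noise}, $\E[\bs]=\lambda\bx^\star$ with $\lambda=2/\sqrt{\pi(1+\sigma^2)}$.

\begin{theorem}\label{thm_main}
Assume \eqref{separation}. Let $\tau=\eta\sqrt{n\log n/m}$ with $\eta>0$, and let $0<\delta\le1/2$. Then
\[
\Big\|\frac{\hat\bx}{\lambda}-\bx^\star\Big\|_2\le\frac{36\,\eta}{\sqrt\delta}\cdot\frac1\lambda\sqrt{\frac{K\log n}{m}}
\]
with probability at least
\begin{equation}\label{probability}
1-\frac4\delta\,n^{1-(1-\delta)^4\eta^2/2}.
\end{equation}
\end{theorem}

Appendix~\ref{app_main} contains the proof. Theorem~2 of \cite{fuchi} asserts this rate for some constant $\eta\ge1$. The proof there enlarges $\eta$ by an unspecified factor and works on an event of probability $1-1/(\pi n\log n)$. Taking $\delta=1/2$ and any constant $\eta\ge16$ recovers that statement, since \eqref{probability} is then at least $1-8n^{-7}\ge1-1/(\pi n\log n)$.

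More generally, for any $\eta>\sqrt2$, a small fixed $\delta$ makes \eqref{probability} tend to one polynomially in $n$. This threshold cannot be lowered.

\begin{proposition}\label{prop_sharp}
Let $\bx^\star=\bv(0)/\sqrt n$ and $\tau=\eta\sqrt{n\log n/m}$ with $0<\eta<\sqrt2$ fixed. There is $c=c(\eta)>0$ such that $\|\hat\bx-\lambda\bx^\star\|_2^2\ge n^{c}/m$ with probability tending to one as $n\to\infty$.
\end{proposition}

\noindent\textbf{Remark:} Apart from the value of $\lambda$, the proof uses only that the pairs $(\ba_i,y_i)$ are i.i.d., that $|y_i|^2=2$, and that $y_i$ depends on $\ba_i$ through $\langle\ba_i,\bx^\star\rangle$ alone. Theorem~\ref{thm_main} thus holds for any such model in which $\lambda:=\E[y_i\langle\bx^\star,\ba_i\rangle]$ is positive.

\section{Concluding Remarks}\label{sec_conclusion}

We have derived the one-bit guarantee for AST from a single explicit subgradient. The constant in \eqref{separation} has a plain meaning in this proof. The square of a Fej\'er kernel fits in the available band when the zeros of the kernel are $4/n$ apart, and at this spacing no two frequencies claim the same zero. We have not optimized the numerical constants, and we do not settle the endpoint $\eta=\sqrt2$. It would be interesting to know whether a product formula can also reach the smaller separation of \cite{fg}.

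\appendices

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

Let $\bw=\bs-\lambda\bx^\star$ and $\be=\hat\bx-\lambda\bx^\star$. By optimality in \eqref{ast}, $\bs-\hat\bx=\bw-\be$ is a subgradient of $\tau\|\cdot\|_{\cA}$ at $\hat\bx$. If $\bg$ is a subgradient of the same function at $\lambda\bx^\star$, then adding the two subgradient inequalities gives $\Re\langle\bw-\be-\bg,\be\rangle\ge0$. Therefore
\begin{equation}\label{prox}
\|\be\|_2\le\|\bw-\bg\|_2.
\end{equation}
Put $u_k=c_k/|c_k|$. A vector $\bg$ is such a subgradient whenever
\begin{equation}\label{subgradient}
\|\bg\|_{\cA}^*\le\tau\qquad\text{and}\qquad\langle\bv(f_k),\bg\rangle=\tau u_k\quad\text{for all }k.
\end{equation}
Indeed, in that case $\Re\langle\bg,\bx\rangle\le\tau\|\bx\|_{\cA}$ for all $\bx$, while $\langle\bg,\lambda\bx^\star\rangle=\tau\lambda\sum_k|c_k|\ge\tau\|\lambda\bx^\star\|_{\cA}$.

We build $\bg$ from two pieces, supplied by the following lemmas.

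\begin{lemma}[Certificate]\label{lem_cert}
Assume \eqref{separation} and $n\ge4$. There is $\bq\in\mathbb C^n$ with $\|\bq\|_2\le3\sqrt{K/n}$ such that $Q(f)=\langle\bv(f),\bq\rangle$ satisfies $Q(f_k)=u_k$ for all $k$, and
\[
|Q(f)|\le\min\Big\{1-\frac{\rho^2}6,\ \frac1r\Big\},\qquad\text{where }\ r=\frac n4\min_k|f-f_k|,\quad\rho=\min\Big\{r,\frac12\Big\}.
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem_noise}
Let $\bPi$ be the orthogonal projector onto a fixed $D$-dimensional subspace containing $\bx^\star$, and let $\bPi^\perp=\bI-\bPi$. With probability at least \eqref{probability},
\[
\|\bPi\bw\|_2\le4\tau\sqrt{D/n}\qquad\text{and}\qquad\|\bPi^\perp\bw\|_{\cA}^*\le(1-\delta)\tau.
\]
\end{lemma}

Let $p=\lceil70/\delta\rceil$, and let $\bPi$ project onto the span of the derivatives $\bv^{(i)}(f_k)$ for $0\le i<p$ and $1\le k\le K$. Then $D\le pK$. On the event of Lemma~\ref{lem_noise}, set\footnote{If $n\le3$, then \eqref{separation} forces $K=1$, and $\bPi=\bI$ because $p\ge n$. In this case take $\bq=u_1\bv(f_1)/n$. Then \eqref{subgradient} and the bound on $\|\bq\|_2$ are immediate.}
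\[
\bg=\tau\bq+\bPi^\perp\bw.
\]
The polynomial $Z(f)=\langle\bv(f),\bPi^\perp\bw\rangle$ vanishes to order $p$ at each $f_k$. This gives the interpolation condition in \eqref{subgradient}. For the norm condition, we show that $|Q|+|Z|/\tau\le1$ everywhere.

If $r\ge1/\delta$, then $|Q|\le\delta$ and $|Z|/\tau\le1-\delta$. If $r<1/\delta$, apply Taylor's theorem to $e^{j\pi(n-1)f}Z(f)$ at the nearest $f_k$. By \eqref{bernstein}, $p!\ge(p/e)^p$ and $4\pi e<35$,
\[
\frac{|Z(f)|}{\tau}\le\frac{(4\pi r)^p}{p!}\le\Big(\frac{\delta r}{2}\Big)^p\le\rho^p\le\frac{\rho^2}{6}\le1-|Q(f)|.
\]
Thus \eqref{subgradient} holds, and \eqref{prox} yields
\[
\|\be\|_2\le\|\bPi\bw\|_2+\tau\|\bq\|_2\le(4\sqrt p+3)\,\tau\sqrt{\frac Kn}\le\frac{36\,\eta}{\sqrt\delta}\sqrt{\frac{K\log n}{m}}.
\]
Dividing by $\lambda$ proves the theorem. \hfill$\square$

\section{Proof of Lemma~\ref{lem_cert}}\label{app_cert}

We work on the real line in the variable $t=nf/4$, and begin with a single peak.

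\begin{lemma}\label{lem_peak}
Let $\Lambda\subset\mathbb R$ be $1$-separated with $0\in\Lambda$, and let $\rho=\rho(t)=\min\{\dist(t,\Lambda),1/2\}$. There is a continuous real function $F$ with spectrum in $[-1,1]$ such that $F(0)=1$ and
\[
|F(t)|\le\sinc^2t\quad\text{for }|t|\le\tfrac12,\qquad\quad
|F(t)|\le\frac{8\rho}{9\max\{1,|t|\}}\quad\text{for }|t|\ge\tfrac12.
\]
\end{lemma}

\begin{proof}
Round each $d\in\Lambda\setminus\{0\}$ to $l=\lfloor d+1/2\rfloor$ and put $\gamma_l=1-l/d$. By separation, these integers are distinct and nonzero. Put $\gamma_l=0$ for all other integers, and define
\begin{equation}\label{product}
F(t)=\sinc^2t\ \prod_{l\ne0}\Big(1-\frac{\gamma_l^2\,t^2}{(t-l)^2}\Big).
\end{equation}
The $l$th factor replaces the double zero at $l$ by the zeros $l/(1\pm\gamma_l)$, one of which is $d$.

We have $|\gamma_l|\le1/3$. For $|d|\ge3/2$ this follows from $|d-l|\le1/2$, and for $1\le|d|<3/2$ from $\gamma_l=1-1/|d|$. Hence $|l/d|\le4/3$ and $|l\gamma_l|=|d-l|\,|l/d|\le2/3$. In particular, the product converges locally uniformly, $F$ is continuous, and $F(0)=1$.

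By continuity, it suffices to prove the bounds when $2t\notin\mathbb Z$. Write the $l$th factor as $1-\beta_l^2/\alpha_l^2$, where $\alpha_l=|t-l|$ and $\beta_l=|\gamma_lt|$. The bounds on $\gamma_l$ give
\begin{equation}\label{beta}
\beta_l\le|t|/3,\qquad\beta_l\le(2+\alpha_l)/3.
\end{equation}
If $|t|<1/2$, then $\beta_l<1/2<\alpha_l$ for all $l\ne0$. Every factor then lies in $[0,1]$, and the first bound follows.

Let $|t|>1/2$. By \eqref{beta}, every factor with $\alpha_l\ge1$ lies in $[0,1]$, so only the two integers adjacent to $t$ matter. We label them $l$ and $l'$ as follows. If $\rho=|t-d|<1/2$ for some $d\in\Lambda$, let $l$ be the rounding of $d$. If $\rho=1/2$, let $l$ be the integer nearest to $t$. Write $\alpha,\beta$ and $\alpha',\beta'$ for the quantities belonging to $l$ and $l'$, so that $\alpha+\alpha'=1$. Dropping all other factors,
\begin{equation}\label{twofactors}
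|F(t)|\le\frac{\kappa^2\,|\alpha^2-\beta^2|\,|\alpha'^2-\beta'^2|}{t^2},
\qquad\kappa=\frac{|\sin\pi t|}{\pi\alpha\alpha'}\le\min\Big\{\frac1\alpha,\frac1{\alpha'},\frac4\pi\Big\}.
\end{equation}
The bounds on $\kappa$ come from $\sin\pi x\le\pi x$ and $\sin\pi x\le4x(1-x)$ on $[0,1]$.

\emph{Case $1/2<|t|<1$.} Here $|l|=1$ and $l'=0$, so $\alpha'=|t|$ and $\beta'=0$. Both $\alpha$ and $\beta$ are at most $\rho$. This is clear if $\rho=1/2$. Otherwise $\rho=|d|-|t|$ with $|d|\ge1$, while $\alpha=1-|t|$ and $\beta\le|\gamma_ld|=|d|-1$. Thus $|F(t)|\le16\rho^2/\pi^2\le8\rho/9$.

\emph{Case $|t|>1$.} First, $|\alpha-\beta|\le4\rho/3$. Indeed, if $\rho<1/2$, then
\[
|\alpha-\beta|\le|t-l-\gamma_lt|=|l/d|\,|t-d|\le4\rho/3,
\]
and if $\rho=1/2$, then $\alpha\le1/2$ and $\beta-\alpha\le2/3$ by \eqref{beta}. Next, \eqref{beta} gives
\[
\beta'^2-\alpha'^2\le\frac{(2+\alpha')^2}{9}-\alpha'^2=\frac12-\frac{(4\alpha'-1)^2}{18}\le\frac12.
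\]
Since $\kappa^2<2$ and $\kappa\alpha'\le1$, the quantity $X=\kappa^2|\alpha'^2-\beta'^2|$ is at most $1$. Consequently $X\beta\le|t|/3$, and
\[
X\alpha\le\sqrt X\,\alpha\le\kappa\alpha\max\{\alpha',\beta'\}\le\max\{1/\pi,\ |t|/3\}=|t|/3.
\]
Now \eqref{twofactors} gives $|F(t)|\le|\alpha-\beta|\,X(\alpha+\beta)/t^2\le8\rho/(9|t|)$.

It remains to find the spectrum. A partial product in \eqref{product} is $\sin^2\pi t$ times a rational function that vanishes at infinity and has poles only at integers, of order at most two. By partial fractions, it is a finite combination of the functions $\sinc^2(t-l)$ and $\sin(\pi t)\sinc(t-l)$, whose spectra lie in $[-1,1]$. Each partial product is also the function \eqref{product} for a finite subset of $\Lambda$, so its modulus is at most $\min\{1,1/|t|\}$. The partial products therefore converge to $F$ in $L^2$, and $F$ has spectrum in $[-1,1]$.
\end{proof}

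Next we add up the peaks. Let $d_k=nf_k/4$ and $\Lambda=\{d_1,\dots,d_K\}+(n/4)\mathbb Z$. This set is $1$-separated by \eqref{separation} and $n\ge4$. At $t=nf/4$, the quantity $r$ of Lemma~\ref{lem_cert} equals $\dist(t,\Lambda)$. For $d\in\Lambda$, let $F_d$ be the function \eqref{product} for the set $\Lambda-d$, and put $P_d(t)=F_d(t-d)^2$. By Lemma~\ref{lem_peak}, $P_d$ equals one at $d$ and zero on the rest of $\Lambda$, and $\int P_d\le1+3\cdot\frac{16}{81}<2$. Its spectrum lies in $[-2,2]$. We claim that
\begin{equation}\label{partition}
\sum_{d\in\Lambda}P_d(t)\le\min\Big\{1-\frac{\rho^2}{6},\ \frac1r\Big\}.
\end{equation}

Order the points of $\Lambda$ by their distance from $t$. The nearest one contributes at most $1-3\rho^2$. For $r>1/2$ this holds because $16/81<1/4$. For $r\le1/2$, Euler's product gives $\sinc\rho\le e^{-\pi^2\rho^2/6}$, so $\sinc^4\rho\le e^{-6\rho^2}\le1-3\rho^2$, where we used $e^{-x}\le1-x/2$ on $[0,3/2]$. By separation, the $(i+1)$th nearest point is at distance at least $i/2$. The remaining points thus contribute at most
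\[
\frac{64}{81}\rho^2\sum_{i\ge1}\min\Big\{1,\frac4{i^2}\Big\}=\frac{64}{81}\Big(\frac{2\pi^2}{3}-3\Big)\rho^2\le\frac{17}{6}\rho^2.
\]
This proves the first bound in \eqref{partition}. The second needs proof only for $r\ge1$, where the sum is at most $\frac{32}{81}\sum_{i\ge0}(r+i)^{-2}\le\frac{32}{81}(r^{-2}+r^{-1})\le1/r$.

Finally, we periodize. Define
\[
G(f)=\sum_{k=1}^Ku_k\,e^{-j\pi(n-1)(f-f_k)}P_{d_k}(nf/4),\qquad Q(f)=\sum_{i\in\mathbb Z}G(f+i).
\]
Since $G(f)=O(f^{-2})$, the function $Q$ is continuous and $1$-periodic, with Fourier coefficients $\widehat G(\nu)$, $\nu\in\mathbb Z$. These vanish unless $|\nu+(n-1)/2|\le n/2$, that is, unless $-(n-1)\le\nu\le0$. Hence $Q(f)=\langle\bv(f),\bq\rangle$ for some $\bq\in\mathbb C^n$.

The values of $P_d$ on $\Lambda$ give $Q(f_k)=u_k$. The periodicity of $\Lambda$ gives $P_d(t+n/4)=P_{d-n/4}(t)$, so $|Q(f)|\le\sum_{d\in\Lambda}P_d(nf/4)$, and \eqref{partition} is the required bound. Since $|Q|\le1$,
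\[
\|\bq\|_2^2=\int_0^1|Q|^2\le\int_0^1|Q|\le\int_{\mathbb R}|G|\le\frac{8K}{n}.
\]
This proves Lemma~\ref{lem_cert}. \hfill$\square$

\section{Proof of Lemma~\ref{lem_noise}}\label{app_noise}

The component of $\ba_i$ orthogonal to $\bx^\star$ is a centered Gaussian vector independent of $y_i$. Along $\bx^\star$, Gaussian conditioning on $z_i$ gives
\[
\E[y_i\langle\bx^\star,\ba_i\rangle]=\frac{\E[y_i\bar z_i]}{1+\sigma^2}=\frac{\E|\Re z_i|+\E|\Im z_i|}{1+\sigma^2}=\lambda.
\]
Hence $\E[\bw]=\boldsymbol0$. Conditioning on the $y_i$ and using $|y_i|^2=2$ also gives
\begin{equation}\label{gaussian}
\bPi^\perp\bw=\frac1m\sum_{i=1}^my_i\bPi^\perp\ba_i\sim\CN\Big(\boldsymbol0,\frac2m\bPi^\perp\Big).
\end{equation}

To bound the dual norm, take $\lceil\pi n/(2\delta)\rceil\le2n/\delta$ equispaced frequencies. Every $f$ is within $\delta/(\pi n)$ of this grid. By \eqref{bernstein} with $p=1$, the maximum of $|\langle\bv(f),\bPi^\perp\bw\rangle|$ on the grid is at least $(1-\delta)\|\bPi^\perp\bw\|_{\cA}^*$. By \eqref{gaussian}, each of these inner products is a circular Gaussian of variance at most $2n/m$. Therefore
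\begin{equation}\label{fail}
\mathbb P\big\{\|\bPi^\perp\bw\|_{\cA}^*>(1-\delta)\tau\big\}
\le\frac{2n}{\delta}\exp\Big(-\frac{m(1-\delta)^4\tau^2}{2n}\Big)=\frac2\delta\,n^{1-(1-\delta)^4\eta^2/2}.
\end{equation}

To bound $\bPi\bw$, fix a unit vector $\bb$, and let $\xi$ be the real or imaginary part of $y_i\langle\bb,\ba_i\rangle$. Then $\E\xi^{2k}\le2^k\,\E|\langle\bb,\ba_i\rangle|^{2k}=2^kk!$. If $\xi'$ is an independent copy and $h\in\mathbb R$, convexity gives
\[
\E e^{h(\xi-\E\xi)}\le\E\cosh\big(h(\xi-\xi')\big)\le\E\cosh(2h\xi)\le\sum_{k\ge0}\frac{(8h^2)^kk!}{(2k)!}\le e^{4h^2}.
\]
Chernoff's bound, applied to both parts, yields $\mathbb P\{|\langle\bb,\bw\rangle|>x\}\le4e^{-mx^2/32}$. Take $x=4\tau/\sqrt n$, and let $\bb$ run over an orthonormal basis of the range of $\bPi$. Since $D\le n$, we get $\|\bPi\bw\|_2\le4\tau\sqrt{D/n}$ except with probability at most $4n^{1-\eta^2/2}$. This is no larger than the right side of \eqref{fail}, and the lemma follows. \hfill$\square$

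\section{Proof of Proposition~\ref{prop_sharp}}\label{app_sharp}

The vectors $\bb_l=\bv(l/n)/\sqrt n$, $1\le l<n$, are orthonormal and orthogonal to $\bx^\star$. By \eqref{gaussian}, with $\bPi$ the projector onto $\bx^\star$, the variables $\langle\bb_l,\bs\rangle$ are i.i.d.\ $\CN(0,2/m)$. Fix $\eta'\in(\eta,\sqrt2)$ and put $c=1-\eta'^2/2$. The number of $l$ with $|\langle\bb_l,\bs\rangle|\ge\eta'\sqrt{\log n/m}$ is binomial with mean $(1-1/n)n^c$. By Chebyshev's inequality, it exceeds $n^c/2$ with probability tending to one.

Since $\bs-\hat\bx$ is a subgradient of $\tau\|\cdot\|_{\cA}$, we have $\|\bs-\hat\bx\|_{\cA}^*\le\tau$. Each such $l$ therefore has $|\langle\bb_l,\hat\bx\rangle|\ge(\eta'-\eta)\sqrt{\log n/m}$. Summing squares gives
\[
\|\hat\bx-\lambda\bx^\star\|_2^2\ge\frac{(\eta'-\eta)^2\,n^c\log n}{2m}\ge\frac{n^c}{m}
\]
for large $n$. \hfill$\square$

\end{document}
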